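\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}[lemma]{\textsc{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Bb}{{\mathbb B}}
\newcommand{\clf}{{\mathcal F}}
\newcommand{\Ind}{{\mathbf 1}}
\newcommand{\Ab}{{\mathbf A}}
\newcommand{\Kb}{{\mathbf K}}
\newcommand{\Gx}{{\mathbf G}}
\newcommand{\CR}{{\mathbf R}}
\newcommand{\CW}{{\mathbf W}}
\newcommand{\CX}{{\mathbf X}}
\newcommand{\CY}{{\mathbf Y}}
\newcommand{\CZ}{{\mathbf Z}}
\newcommand{\xa}{{\mathbf a}}
\newcommand{\xu}{{\mathbf u}}
\newcommand{\xw}{{\mathbf w}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

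\thispagestyle{empty}
\vspace*{15mm}

\begin{center}
{\large\bfseries Stochastic Approximation in Banach Spaces:}\\[2mm]
{\large\bfseries A Short Proof by Smoothing the Norm}

\vspace{10mm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{10mm}

\begin{abstract}
Karandikar and Rao recently showed that stochastic approximation converges almost surely on an \emph{arbitrary} Banach space when the noise is independent, centred and tight, under any one of three conditions on the moments and the step sizes. We give a short proof of their full theorem. We smooth the norm in finitely many directions and divide the error by its running maximum. The theorem then follows from one scalar recursive inequality and the convergence of one real martingale.
\end{abstract}

\newpage
\pagestyle{plain}

\section{Introduction}

Suppose that a map $\Gx$ of a Banach space $\Bb$ into itself vanishes at exactly one point $\xx^*$, and that we wish to locate this point from noisy evaluations of $\Gx$. The stochastic approximation algorithm starts anywhere and moves by
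\[\CX_{n+1}=\CX_n-\beta_n\bigl(\Gx(\CX_n)+\lambda_n\CW_{n+1}\bigr),\qquad n\ge 0.\]
Here $\beta_n$ is a small step size, $\CW_{n+1}$ is the noise, and the scalar $\lambda_n$ may grow with the size of the earlier iterates. The question is whether $\CX_n\to\xx^*$ almost surely.

The subject goes back to Robbins and Monro \cite{RM}. For $\Gx$ of contractive type, Karandikar, Rao and Vidyasagar \cite{KRV} treated $\Bb=\R^d$ under weak moment conditions, and Karandikar and Rao \cite{KR24} treated Banach spaces under special assumptions on the space or on the noise. In \cite{KR26}, Karandikar and Rao showed that nothing need be assumed about $\Bb$ if the noise is independent and tight. This is Theorem \ref{main} below.

The proof in \cite{KR26} splits the noise into a finite dimensional part and a small remainder, and introduces a class of $\Bb$-valued sequences suited to this splitting. After three lemmas on weighted sums, it shows by induction that iterates driven by such a sequence are bounded, and by a second argument that they converge. It then checks, for each of the three hypotheses in turn, that the noise belongs to the class.

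Our proof replaces this construction by two observations.
\begin{itemize}
\item \emph{Every norm is uniformly close to a convex function that is smooth in finitely many prescribed directions.} Tight noise stays close to a finite set, so a small centred step hardly raises the expected value of such a function. The noise need not be decomposed, and no sums of $\Bb$-valued noise terms have to be estimated.
\item \emph{A sequence that tends to $0$ after division by one plus its running maximum must itself tend to $0$.} This division makes the multiplier $\lambda_n$ bounded, and an increase of the divisor can only lower our convex function. One estimate therefore gives both boundedness and convergence.
\end{itemize}
The three hypotheses enter only through Lemma \ref{noise}. After that, the probability theory used is Jensen's inequality, the Borel--Cantelli lemma and the convergence of $L^2$-bounded real martingales.

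Both devices have precedents. Chen, Maguluri, Shakkottai and Shanmugam \cite{CMSS} used a Moreau envelope of the squared norm as a Lyapunov function for contractive stochastic approximation in $\R^d$, and it is used in \cite{NNNM} to obtain almost sure convergence in $\R^d$ under a moment of order $p>1$. That envelope is smooth in all directions and rests on an equivalent smooth norm. Ours is an envelope along a finite dimensional subspace only, so it exists in every Banach space. It is also an envelope of the norm rather than of its square, so it is Lipschitz, which lets us handle noise with only a first moment. Rescaling the iterates according to their largest past size appears in the stability proof of Tsitsiklis \cite{Ts}, and the running maximum is factored out of the noise in \cite{KR24,KR26,KRV}.

For $\Gx(\xx)=\xx$, $\lambda_n=-1$ and $\beta_n=1/(n+1)$, the iterate $\CX_n$ is the average of $\CW_1,\ldots,\CW_n$. The conclusion is then the strong law of large numbers, due to Mourier \cite{Mo} for i.i.d.\ summands and to Taylor and Wei \cite{TW} for tight independent summands with bounded moments of some order $p>1$. Approximating the noise by a finite set, as is done in \cite{KR26} and here, is the classical first step towards those laws.

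\section{Main Result}

The setting is that of \cite{KR26}. Let $(\Bb,\nrm{\cdot})$ be a Banach space. The map $\Gx:\Bb\to\Bb$ is such that, for some $\xx^*\in\Bb$, $\tau>0$ and $0\le\rho<1$,
\begin{equation}\label{contr}
\nrm{\xx-\xx^*-\tau\Gx(\xx)}\le\rho\nrm{\xx-\xx^*}\qquad\forall\xx\in\Bb.
\end{equation}
The step sizes $\beta_n\in(0,1)$ are constants with
\begin{equation}\label{steps}
\textstyle\beta_n\to0,\qquad\sum_{n\ge0}\beta_n=\infty,
\end{equation}
and the multipliers $\lambda_n:\Bb^{n+1}\to\R$ obey, for some $C>0$,
\begin{equation}\label{growth}
|\lambda_n(\xu_0,\ldots,\xu_n)|\le C\bigl(1+\max_{0\le k\le n}\nrm{\xu_k}\bigr).
\end{equation}
Starting from a point $\CX_0=\xx_0\in\Bb$, the iterates are
\begin{equation}\label{SA}
\CX_{n+1}=\CX_n-\beta_n\bigl(\Gx(\CX_n)+\lambda_n(\CX_0,\ldots,\CX_n)\CW_{n+1}\bigr),\qquad n\ge0.
\end{equation}
As usual, $\Bb$-valued random variables are Borel measurable and separably valued, means are Bochner integrals, and $\Gx$ and $\lambda_n$ are Borel. We need the last convention only to know that $\CX_n$, $\Gx(\CX_n)$ and $\lambda_n(\CX_0,\ldots,\CX_n)$ are random variables measurable with respect to $\clf_n=\sigma(\CW_1,\ldots,\CW_n)$.\footnote{The space $\Bb$ need not be separable. These variables are still separably valued, because a Borel map from a Polish space into a metric space has separable range \cite[Theorem 1]{Fr}.}

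\begin{theorem}[Karandikar and Rao \cite{KR26}]\label{main}
Assume \eqref{contr}--\eqref{SA}. Let $\{\CW_n:n\ge1\}$ be independent $\Bb$-valued random variables with mean $0$, and let one of the following hold.
\begin{itemize}
\item[$(J1)$] The $\CW_n$ are identically distributed, $\E\nrm{\CW_1}^2<\infty$ and $\sum_n\beta_n^2<\infty$.
\item[$(J2)$] The $\CW_n$ are identically distributed and, for some $\alpha\in[1,2)$ and $0<D<\infty$,
\[\E\nrm{\CW_1}^\alpha<\infty,\qquad \beta_n\le Dn^{-1/\alpha}\quad\forall n\ge1.\]
\item[$(J3)$] The sequence $\{\CW_n\}$ is tight, that is, for each $\delta>0$ there is a compact $\Kb\subseteq\Bb$ with $\sup_n\P(\CW_n\notin\Kb)\le\delta$. Further, for some $\alpha\in(1,2]$,
\[\textstyle\sup_n\E\nrm{\CW_n}^\alpha<\infty,\qquad\sum_n\beta_n^\alpha<\infty.\]
\end{itemize}
Then $\CX_n\to\xx^*$ almost surely.
\end{theorem}

\begin{remark}
The proof shows a little more. In place of $(J1)$--$(J3)$, it is enough that the noise be tight and uniformly integrable, and that
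\begin{equation}\label{square}
\sum_{n\ge0}\E\bigl[\min\{1,\beta_n^2\nrm{\CW_{n+1}}^2\}\bigr]<\infty.
\end{equation}
\end{remark}

We prepare for the proof with two lemmas that involve no probability.

\section{Deterministic estimates}

The first lemma provides our substitute for a smooth norm. For a nonempty finite set $\Ab\subseteq\Bb$, write $\dist(\xw,\Ab)=\min_{\xa\in\Ab}\nrm{\xw-\xa}$.

\begin{lemma}\label{smooth}
Let $\Ab=\{\xa_1,\ldots,\xa_d\}\subseteq\Bb$ and $\epsilon>0$. There are a constant $L\ge0$ and a convex, $1$-Lipschitz function $\Phi:\Bb\to[0,\infty)$ such that, for all $\xx,\xw\in\Bb$ and $t\in\R$,
\begin{gather}
\nrm{\xx}-\epsilon\le\Phi(\xx)\le\nrm{\xx},\label{close}\\
\Phi(\xx+t\xw)+\Phi(\xx-t\xw)\le2\Phi(\xx)+2Lt^2+2|t|\dist(\xw,\Ab).\label{second}
\end{gather}
\end{lemma}

\begin{proof}
For $u\in\R^d$, let $|u|$ be the Euclidean norm and let $Tu=\sum_ju_j\xa_j$. Put $L=\frac1{4\epsilon}\sum_j\nrm{\xa_j}^2$ and
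\[\Phi(\xx)=\inf_{u\in\R^d}\bigl\{\nrm{\xx-Tu}+L|u|^2\bigr\}.\]
The expression in braces is nonnegative, jointly convex in $(\xx,u)$ and $1$-Lipschitz in $\xx$. Hence $\Phi$ is nonnegative, convex and $1$-Lipschitz. The choice $u=0$ gives the upper bound in \eqref{close}. The lower bound holds because, by the Cauchy--Schwarz inequality,
\[\nrm{Tu}\le2\sqrt{\epsilon L}\,|u|\le\epsilon+L|u|^2.\]
Let $\xa_j$ be a point of $\Ab$ nearest to $\xw$, and let $e_j$ be the $j$th unit vector of $\R^d$. For any $u$, using $u\pm te_j$ in the infimum gives
\[\Phi(\xx\pm t\xw)\le\nrm{\xx-Tu}+|t|\,\nrm{\xw-\xa_j}+L|u\pm te_j|^2.\]
Add these two inequalities, use $|u+te_j|^2+|u-te_j|^2=2|u|^2+2t^2$, and take the infimum over $u$. This gives \eqref{second}.
\end{proof}

The second lemma is a standard fact about real sequences (compare \cite[Lemma 10]{KRV}).

\begin{lemma}\label{real}
Let $b$, $v_n$, $\gamma_n$, $\zeta_n$ be real numbers such that $\sum_n\gamma_n=\infty$ and $\sum_n\zeta_n$ converges. Suppose that for all large $n$ we have $0\le\gamma_n\le1$ and
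\[v_{n+1}\le(1-\gamma_n)v_n+\gamma_nb+\zeta_n.\]
Then $\limsup_nv_n\le b$.
\end{lemma}

\begin{proof}
Fix $\eta>0$, and put $r_n=\sum_{k\ge n}\zeta_k$ and $h_n=v_n+r_n-b-\eta$. Since $r_n\to0$, there is an $m$ such that for $n\ge m$ we have $0\le\gamma_n\le1$ and
\[h_{n+1}\le(1-\gamma_n)h_n+\gamma_n(r_n-\eta)\le(1-\gamma_n)h_n.\]
So $h_{n+1}\le h_m\prod_{k=m}^n(1-\gamma_k)\to0$, which gives $\limsup_nv_n\le b+\eta$.
\end{proof}

\section{Proof of the Main Theorem}

We first extract what the three hypotheses have in common.

\begin{lemma}\label{noise}
Under each of $(J1)$--$(J3)$, the sequence $\{\nrm{\CW_n}\}$ is uniformly integrable, \eqref{square} holds, and for every $\epsilon>0$ there is a finite set $\Ab\subseteq\Bb$ with
\begin{equation}\label{net}
\E[\dist(\CW_n,\Ab)]\le\epsilon\qquad\forall n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
A single Borel probability measure on a separable Banach space is tight. So the noise is tight in all cases, and $(J1)$ is a special case of $(J3)$. The $\nrm{\CW_n}$ are either identically distributed and integrable, or bounded in $L^\alpha$ with $\alpha>1$, so they are uniformly integrable. These two properties give a compact $\Kb$ with $\E[\nrm{\CW_n}\Ind_{\{\CW_n\notin\Kb\}}]\le\epsilon/2$ for all $n$. Let $\Ab$ consist of $0$ and a finite $\epsilon/2$-net of $\Kb$. Then $\dist(\CW_n,\Ab)\le\epsilon/2+\nrm{\CW_n}\Ind_{\{\CW_n\notin\Kb\}}$, and \eqref{net} follows.

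Under $(J3)$, \eqref{square} follows from $\min\{1,s^2\}\le s^\alpha$ for $s\ge0$. Under $(J2)$, we may replace $\CW_{n+1}$ by $\CW_1$ in \eqref{square}. The variable $\xi=D^\alpha\nrm{\CW_1}^\alpha$ is integrable, and
\[\sum_{n\ge1}\min\{1,\beta_n^2\nrm{\CW_1}^2\}\le\int_0^\infty\min\{1,(\xi/s)^{2/\alpha}\}\,ds=\frac{2\xi}{2-\alpha}.\qedhere\]
\end{proof}

\begin{remark}
The last display is the classical estimate behind the strong laws of Kolmogorov and of Marcinkiewicz and Zygmund. An estimate of this kind is also needed in Step 3 of \cite[Section 4]{KR26}, where the bound written for the truncated variances is not summable.
\end{remark}

We now prove Theorem \ref{main}. Define the $\clf_n$-measurable variables
\begin{gather*}
M_n=1+\max_{0\le k\le n}\nrm{\CX_k-\xx^*},\qquad \CY_n=\frac{\CX_n-\xx^*}{M_n},\\
\CZ_n=\CY_n-\frac{\beta_n\Gx(\CX_n)}{M_n},\qquad t_n=-\frac{\beta_n\lambda_n(\CX_0,\ldots,\CX_n)}{M_n}.
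\end{gather*}
With $C_1=C(1+\nrm{\xx^*})$, \eqref{SA} and \eqref{growth} give
\begin{equation}\label{scaled}
\CY_{n+1}=\frac{M_n}{M_{n+1}}\,(\CZ_n+t_n\CW_{n+1}),\qquad|t_n|\le C_1\beta_n.
\end{equation}
Fix $\epsilon>0$. Take $\Ab$ from Lemma \ref{noise}, and then $\Phi$ and $L$ from Lemma \ref{smooth}. The effect of the noise on $\Phi$ is the real random variable
\[\Delta_n=\Phi(\CZ_n+t_n\CW_{n+1})-\Phi(\CZ_n).\]
Since $\Phi$ is $1$-Lipschitz,
\begin{equation}\label{lip}
|\Delta_n|\le C_1\beta_n\nrm{\CW_{n+1}}.
\end{equation}

\textbf{Step 1: The drift.}\\
Let $n$ be so large that $\beta_n\le\tau$. Then $\CZ_n$ is the convex combination
\[\CZ_n=\Bigl(1-\frac{\beta_n}\tau\Bigr)\CY_n+\frac{\beta_n}\tau\CR_n,\qquad\CR_n=\frac{\CX_n-\xx^*-\tau\Gx(\CX_n)}{M_n}.\]
By \eqref{contr} and \eqref{close}, $\Phi(\CR_n)\le\rho\nrm{\CY_n}\le\rho\Phi(\CY_n)+\epsilon$. Also, $\Phi$ is convex and nonnegative with $\Phi(0)=0$, so the factor $M_n/M_{n+1}\in(0,1]$ in \eqref{scaled} cannot increase it. Writing $\gamma_n=(1-\rho)\beta_n/\tau$, we obtain
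\begin{equation}\label{drift}
\Phi(\CY_{n+1})\le\Phi(\CZ_n)+\Delta_n\le(1-\gamma_n)\Phi(\CY_n)+\frac{\epsilon\beta_n}\tau+\Delta_n.
\end{equation}

\textbf{Step 2: The noise.}\\
We use \eqref{second} as one uses uniform smoothness in martingale inequalities (see \cite{Pi}). For fixed $\xx$ and $t$, Jensen's inequality and $\E\CW_{n+1}=0$ give $\E\Phi(\xx-t\CW_{n+1})\ge\Phi(\xx)$. So \eqref{second} and \eqref{net} yield
\[\E\Phi(\xx+t\CW_{n+1})-\Phi(\xx)\le2Lt^2+2\epsilon|t|.\]
As $\CW_{n+1}$ is independent of $\clf_n$, it follows that $\E[\Delta_n\mid\clf_n]\le2Lt_n^2+2\epsilon|t_n|$. Now truncate and centre:
\[\Delta_n'=\Delta_n\Ind_{\{\beta_n\nrm{\CW_{n+1}}\le1\}},\qquad\zeta_n=\Delta_n'-\E[\Delta_n'\mid\clf_n].\]
Using \eqref{lip} on the discarded part, we get
\[\E[\Delta_n'\mid\clf_n]\le C_1\beta_n\Bigl(2\epsilon+2LC_1\beta_n+\E\bigl[\nrm{\CW_{n+1}}\Ind_{\{\nrm{\CW_{n+1}}>1/\beta_n\}}\bigr]\Bigr).\]
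By uniform integrability and $\beta_n\to0$, this is at most $3C_1\epsilon\beta_n$ for large $n$.

Let $p_n$ be the $n$th term of the convergent series \eqref{square}. Then $\P(\Delta_n\ne\Delta_n')\le p_n$, and $\E\zeta_n^2\le\E(\Delta_n')^2\le C_1^2p_n$ by \eqref{lip}. The first bound and the Borel--Cantelli lemma show that almost surely $\Delta_n=\Delta_n'$ for all large $n$. The second shows that the real martingale $\sum_{k<n}\zeta_k$ is bounded in $L^2$. Hence, almost surely,
\begin{equation}\label{mart}
\textstyle\sum_n\zeta_n\text{ converges},\qquad\text{and}\qquad\Delta_n\le3C_1\epsilon\beta_n+\zeta_n\ \text{ for all large }n.
\end{equation}

\textbf{Step 3: Conclusion.}\\
Let $c=(1+3C_1\tau)/(1-\rho)$, which does not depend on $\epsilon$. By \eqref{drift} and \eqref{mart}, almost surely, for all large $n$,
\[\Phi(\CY_{n+1})\le(1-\gamma_n)\Phi(\CY_n)+\gamma_nc\epsilon+\zeta_n.\]
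Lemma \ref{real} and \eqref{close} give $\limsup_n\nrm{\CY_n}\le(c+1)\epsilon$ almost surely. The sequence $\{\CY_n\}$ does not depend on $\epsilon$, so taking $\epsilon=1,\frac12,\frac13,\ldots$ shows that $\CY_n\to0$ almost surely.

On a sample path where $\CY_n\to0$, choose $m$ with $\nrm{\CY_k}\le\frac12$ for all $k>m$. For $m<k\le n$ we then have $\nrm{\CX_k-\xx^*}\le\frac12M_k\le\frac12M_n$. Thus $M_n\le M_m+\frac12M_n$, that is, $M_n\le2M_m$. Therefore
\[\nrm{\CX_n-\xx^*}=M_n\nrm{\CY_n}\le2M_m\nrm{\CY_n}\longrightarrow0,\]
and Theorem \ref{main} is proved.\qed

\begin{thebibliography}{99}

\bibitem{CMSS} Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam, Finite-sample analysis of stochastic approximation using smooth convex envelopes, arXiv:2002.00874 (2020).

\bibitem{Fr} Z. Frol\'{\i}k, A measurable map with analytic domain and metrizable range is quotient, \emph{Bull. Amer. Math. Soc.} \textbf{76} (1970), 1112--1117.

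\bibitem{KR24} R. L. Karandikar and B. V. Rao, Stochastic approximation in infinite dimensions, arXiv:2402.17258 (2024).

\bibitem{KR26} R. L. Karandikar and B. V. Rao, Stochastic approximation in Banach spaces without geometric constraints, arXiv preprint (July 2026).

\bibitem{KRV} R. L. Karandikar, B. V. Rao and M. Vidyasagar, Revisiting stochastic approximation and stochastic gradient descent, arXiv:2505.11343 (2025).

\bibitem{Mo} E. Mourier, \'El\'ements al\'eatoires dans un espace de Banach, \emph{Ann. Inst. H. Poincar\'e} \textbf{13} (1953), 161--244.

\bibitem{NNNM} H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri, Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size, arXiv:2602.10580 (2026).

\bibitem{Pi} G. Pisier, Martingales with values in uniformly convex spaces, \emph{Israel J. Math.} \textbf{20} (1975), 326--350.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} \textbf{22} (1951), 400--407.

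\bibitem{TW} R. L. Taylor and D. Wei, Laws of large numbers for tight random elements in normed linear spaces, \emph{Ann. Probab.} \textbf{7} (1979), 150--155.

\bibitem{Ts} J. N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, \emph{Machine Learning} \textbf{16} (1994), 185--202.

\end{thebibliography}

\end{document}
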